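# GRAPH PROPAGATION UNDER NODE-VALUE UPDATES WITHOUT A POTENTIAL

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Residual push repairs a propagated signal on a fixed graph after some of its inputs change. Anonymous (2026) bounds its error and total work for signed updates, weighted graphs and matrix-valued couplings, by an amortized analysis with a future-work potential. We give a simpler proof of the full theorem, with the same hypothesis and constants. It rests on one observation: a push sends out exactly what the node has received since its previous push. Summing this with signs gives the error bound, and summing it in absolute value gives the work bound. We also give a short proof of the accompanying tightness theorem, which extends it from complete bipartite graphs to every weighted graph.

## 1 INTRODUCTION

Many graph-learning methods compute the value at a node by mixing its own input with the values of its neighbors. When an input is corrected, one would like to repair the result at a cost proportional to the size of the correction. The Friedkin–Johnsen model (Friedkin & Johnsen, 1990) is a standard setting for this question. Given innate opinions $s$, its equilibrium solves

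$$z^*=\alpha s+\mathcal T z^*, \tag{1}$$

where the transfer matrix $\mathcal T$ takes a discounted average over neighbors. The residual-push algorithm maintains an estimate of $z^*$. It stores pending corrections at each node and forwards them once they exceed a threshold $\tau$.

Anonymous (2026), cited below as [A], proves that the work of this algorithm is at most $1/\tau$ times a weighted total variation of the input. The most general form is [A, Theorem 6.3], for vector opinions with matrix couplings. It contains the weighted and unweighted results [A, Theorems 5.1 and 3.1].

**Our Contribution.** We prove [A, Theorem 6.3] at full strength from a single counting lemma. The only outside fact used is the Neumann series. After recalling the algorithm in Section 3, we give the proof in Section 4, where it also bounds the number of pushes at each individual node. Section 5 recovers the tightness result [A, Theorem 4.1] and shows that the leading constant of the work bound is optimal on every weighted graph.

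**Our Techniques.** The existing analyses of signed updates follow a weighted norm of the residual through time. In [A], one bounds the drop of this potential under a push (Lemma 6.6), sums over a cleanup (Lemma 6.7), bounds its rise under an update, and telescopes over the update sequence (Appendices B.4 and C.4). Accuracy needs a separate induction (Lemma 6.5).

We instead fix a node and read its whole history at once. Let $x$ record the total absolute amount pushed from each node, and let $m$ record the total variation of each input. A node cannot send more than it receives, so

$$x\le m+|\mathcal T|\,x .$$

Solving for $x$ gives the work bound. No potential is chosen, no two successive states are compared, and initialization, updates and pushes are all treated alike. The future-work weights of [A] appear only in the last line. The two arguments are dual: pairing our inequality with those weights gives the estimate that [A] reaches by telescoping.

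**Additional Related Work.** The closest arguments concern nonnegative residuals. Andersen et al. (2008) and Lofgren & Goel (2013, Theorem 2 and Section 6.4) count the pushes at a node using the monotone growth of its estimate. Our proof is a version of that count that needs no monotonicity. For signed residuals, Zhang et al. (2016, Lemma 7) split cleanup into a positive and a negative phase and then telescope a weighted residual norm. Up to scaling, their weights are the future-work weights of an unweighted directed graph. Residual potentials are also used by Zheng et al. (2022) and Banihashem et al. (2026).

The signed identity in our lemma is the usual push invariant. Hong et al. (2013, Theorems 1 and 3) state it in the same cumulative form and with the same interpretation. They use it to prove convergence for nonnegative matrices, handling signed inputs by separating positive and negative parts. Recording the total output of each node is the *odometer* idea from sandpiles and abelian networks (Bond & Levine, 2014). Finally, the condition $\rho(|\mathcal T|)<1$ is classical for relaxation methods (Ostrowski, 1956; Chazan & Miranker, 1969), and static forms of our inequality may well occur in that literature. Our contribution is its use as a direct proof of the dynamic theorem.

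## 2 PRELIMINARIES

**Notation.** A vector $x\in\mathbb R^{np}$ consists of blocks $x_u\in\mathbb R^p$, one per node, and matrices are divided into $p\times p$ blocks accordingly. Absolute values and inequalities are entrywise. We write $\|\cdot\|_\infty$ for the maximum norm and its induced matrix norm, and $\rho$ for the spectral radius. If $B\ge0$ and $\rho(B)<1$, then $(I-B)^{-1}=\sum_{j\ge0}B^j\ge0$, and hence

$$x\le m+Bx\quad\Longrightarrow\quad x\le (I-B)^{-1}m. \tag{2}$$

**Friedkin–Johnsen model.** We use the model of [A, Section 6]. Fix a simple undirected graph on $V=\{1,\dots,n\}$ and a number $\alpha\in(0,1)$, and put $\beta=1-\alpha$. Each edge carries a nonzero symmetric positive semidefinite matrix $W_{uv}=W_{vu}\in\mathbb R^{p\times p}$, and $W_{uv}=0$ for all other pairs. Each $S_v=\sum_uW_{vu}$ is positive definite. Define

$$\mathcal T_{vu}=\beta S_v^{-1}W_{vu},\qquad B=|\mathcal T|.$$

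Our hypothesis is [A, Assumption 6.2].

**Assumption 2.1.** *$\rho(B)<1$.*

If $z=\mathcal Tz$, then $|z|\le B|z|$, so $z=0$ by (2). Thus (1) has the unique solution $z^*=\mathcal Ks$, where $\mathcal K=\alpha(I-\mathcal T)^{-1}$. Put $C_\infty=\|\mathcal K\|_\infty$.

**Dynamic problem.** The input starts at $s^{(0)}$. For $t=1,\dots,T$, the update $(i_t,\Delta_t)$ adds $\Delta_t\in\mathbb R^p$ to $s_{i_t}$. The symbols $s$ and $z^*$ always refer to the current input. The *variation* of the input is the vector $m$ with blocks

$$m_v=|s_v^{(0)}|+\sum_{t:\,i_t=v}|\Delta_t|.$$

**Computational model.** As in [A], a push at $u$ costs $k_u$, the number of neighbors of $u$. If $u$ is pushed $N_u$ times, the *push work* is $W=\sum_uk_uN_u$.

## 3 WARMUP: NONNEGATIVE INPUTS

**Algorithm.** We analyze Algorithm 3 of [A], whose scalar cases are Algorithms 1 and 2 there. It keeps an estimate $q$ and a residual $r$, and has a threshold $\tau>0$.

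- **Init:** set $q=0$ and $r=s^{(0)}$, then call Cleanup$(u)$ for each node $u$.
- **Update$(i,\Delta)$:** add $\Delta$ to $s_i$ and to $r_i$, then call Cleanup$(i)$.
- **Cleanup$(u)$:** if $\|r_u\|_\infty>\tau$, call Push$(u)$ and then Cleanup$(v)$ for each neighbor $v$.
- **Push$(u)$:** let $\xi=r_u$ and set $r_u=0$. Add $\alpha\xi$ to $q_u$, and add $\mathcal T_{vu}\xi$ to $r_v$ for each neighbor $v$.

**The classical count.** This paragraph is only motivation. Suppose that $p=1$ and that the initial input and all updates are nonnegative. Then $q_u$ never exceeds $z_u^*$, and each push at $u$ raises it by more than $\alpha\tau$. Hence $N_u\le z_u^*/(\alpha\tau)$, as in Lofgren & Goel (2013). This fails for signed updates, since $q_u$ can oscillate indefinitely while $z_u^*$ stays bounded. The remedy is to bound the total distance that $q_u$ travels.

## 4 MATRIX-WEIGHTED GRAPHS WITH SIGNED UPDATES

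Let $\bar k\in\mathbb R^{np}$ equal $k_u$ in every coordinate of block $u$, and let $h=(I-B^\top)^{-1}\bar k$. The following is [A, Theorem 6.3], where $h_u^\top|\xi|$ is written $\phi_u(\xi)$.

**Theorem 4.1.** *Under Assumption 2.1, every call of Init or Update terminates, and on its return*

$$\|q-z^*\|_\infty\le C_\infty\tau .$$

*In particular, $\tau=\varepsilon/C_\infty$ gives error at most $\varepsilon$. The total push work satisfies*

$$W\le\frac{h^\top m}{\tau}=\frac1\tau\Big(\sum_u h_u^\top|s_u^{(0)}|+\sum_{t=1}^T h_{i_t}^\top|\Delta_t|\Big).$$

**Proof overview.** Stop the execution after any finite number of pushes, possibly in the middle of a cleanup. Summing over the vectors $\xi$ pushed from $u$ so far, define

$$y_u=\sum\xi,\qquad x_u=\sum|\xi|.$$

The lemma below compares what a node has sent with what it has received. Its identity gives accuracy, and its inequality gives the work bound and termination.

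**Lemma 4.2.** *We have $\;y+r=s+\mathcal Ty\;$ and $\;x\le m+Bx$.*

*Proof.* Fix $v$, and list in order the vectors deposited in $r_v$ so far. They are $s_v^{(0)}$, the updates $\Delta_t$ made at $v$, and one vector $\mathcal T_{vu}\xi$ for each push of a vector $\xi$ from a neighbor $u$.

Each push at $v$ empties $r_v$, so these pushes cut the list into consecutive groups. The last group, possibly empty, sums to $r_v$. The other groups sum to the successive vectors pushed from $v$.

Adding all the groups gives $y_v+r_v=s_v+\sum_u\mathcal T_{vu}y_u$. By the triangle inequality within each group, $x_v$ is at most the sum of the absolute values of the deposits. Since $|\mathcal T_{vu}\xi|\le B_{vu}|\xi|$, that sum is at most $m_v+\sum_uB_{vu}x_u$. ∎

*Proof of Theorem 4.1.* Every pushed vector has a coordinate exceeding $\tau$ in absolute value, so $\tau N_u\le\|x_u\|_1$. By Lemma 4.2 and (2),

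$$\tau W\le\bar k^\top x\le\bar k^\top(I-B)^{-1}m=h^\top m .$$

This holds wherever we stop, so there are only finitely many pushes. Each is followed by $k_u$ recursive calls, so every Init and Update returns.

Consider such a return. The last deposit at any node $v$ was followed by a call of Cleanup$(v)$, which either found $\|r_v\|_\infty\le\tau$ or emptied $r_v$. Hence $\|r\|_\infty\le\tau$. Since $q=\alpha y=\mathcal K(I-\mathcal T)y$, Lemma 4.2 gives

$$z^*-q=\mathcal K(s-y+\mathcal Ty)=\mathcal Kr,$$

and so $\|z^*-q\|_\infty\le C_\infty\tau$. ∎

**Weighted graphs.** When $p=1$, write $w_{vu}$ for the edge weights, $d_v=\sum_uw_{vu}$ and $P_{vu}=w_{vu}/d_v$. We recover [A, Theorems 5.1 and 3.1].

**Corollary 4.3.** *For $p=1$, Assumption 2.1 is automatic, and Theorem 4.1 holds with $C_\infty=1$ and $h=(I-\beta P^\top)^{-1}k$. On an unweighted graph, $h_v=d_v/\alpha$.*

*Proof.* Here $B=\mathcal T=\beta P$ with $P$ row-stochastic. Thus $\rho(B)=\beta$, and $\mathcal K=\alpha\sum_j\beta^jP^j$ is row-stochastic. With unit weights, $k=d$ and $P^\top d=d$, so $(I-\beta P^\top)d=\alpha k$. ∎

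**Remark 4.4 (Pushes at one node).** The proof also shows that $\tau N_u\le\|((I-B)^{-1}m)_u\|_1$. For $p=1$ this reads $N_u\le(\mathcal Km)_u/(\alpha\tau)$. The classical count of Section 3 therefore holds for arbitrary signed updates, once the input is replaced by its variation.

## 5 TIGHTNESS ON EVERY WEIGHTED GRAPH

Let $U=h^\top m/\tau$ denote the work bound of Theorem 4.1.

**Theorem 5.1.** *Let $p=1$, and fix any weighted graph without isolated nodes, any $\alpha\in(0,1)$ and any $\tau>0$. For every integer $R\ge1$ and every $\ell\in(\tau,\tau/\beta]$, there are an initial input and an oblivious sequence of $nR$ updates for which*

$$W=R\sum_vk_v\qquad\text{and}\qquad U\le\frac\ell\tau\Big(1+\frac{\beta}{\alpha R}\Big)W .$$

For $R=\lceil1/\alpha\rceil$ and $\ell=(1+\alpha/2)\tau$, the factor is at most $(1+\alpha/2)(2-\alpha)<2$. On $K_{d,d}$ the sequence has length $T=2dR$ and work $W=dT$. This gives [A, Theorem 4.1], whose stated factor is $9/4$. Letting $\ell\downarrow\tau$ and $R\to\infty$ shows that on no weighted graph can $U$ be replaced by $cU$ with $c<1$.

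The construction uses the residual-recycling idea of [A], and on $K_{d,d}$, with one side listed first, it is the same sequence. Bipartiteness turns out to be unnecessary. If the nodes take turns pushing $\ell$, then each receives exactly $\beta\ell$ between its turns, because the rows of $P$ sum to one. An update of $\alpha\ell$ then triggers its next push. The proof is in Appendix A.

## 6 CONCLUSION

Both guarantees for dynamic push follow from grouping the deposits at a node according to the push that removes them. The argument is the same for unweighted, weighted and matrix-weighted graphs, and it needs no potential or case analysis on signs. For scalar opinions, cyclic updates attain the resulting bound asymptotically on every graph.

## REFERENCES

[A] Anonymous. Graph propagation under node-value updates. Under review at ICLR 2027, 2026.

Reid Andersen, Christian Borgs, Jennifer Chayes, John Hopcroft, Vahab Mirrokni, and Shang-Hua Teng. Local computation of PageRank contributions. *Internet Mathematics*, 5(1–2), 2008.

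Kiarash Banihashem, MohammadTaghi Hajiaghayi, Mahdi JafariRaviz, Silvio Lattanzi, and Danny Mittal. Efficient dynamic algorithms for graph neural networks with non-linear propagation. arXiv:2609.32929, 2026.

Benjamin Bond and Lionel Levine. Abelian networks III. The critical group. arXiv:1409.0170, 2014.

Daniel Chazan and Willard Miranker. Chaotic relaxation. *Linear Algebra and its Applications*, 2:199–222, 1969.

Noah E. Friedkin and Eugene C. Johnsen. Social influence and opinions. *The Journal of Mathematical Sociology*, 15(3–4):193–206, 1990.

Dohy Hong, Fabien Mathieu, and Gérard Burnside. Convergence of the D-iteration algorithm: convergence rate and asynchronous distributed scheme. arXiv:1301.3007, 2013.

Peter Lofgren and Ashish Goel. Personalized PageRank to a target node. arXiv:1304.4658, 2013.

Alexander Ostrowski. Determinanten mit überwiegender Hauptdiagonale und die absolute Konvergenz von linearen Iterationsprozessen. *Commentarii Mathematici Helvetici*, 30:175–210, 1956.

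Hongyang Zhang, Peter Lofgren, and Ashish Goel. Approximate personalized PageRank on dynamic graphs. In *KDD*, pp. 1315–1324, 2016. arXiv:1603.07796.

Yanping Zheng, Hanzhi Wang, Zhewei Wei, Jiajun Liu, and Sibo Wang. Instant graph neural networks for dynamic graphs. In *KDD*, pp. 2605–2615, 2022.

## A PROOF FOR SECTION 5

*Proof of Theorem 5.1.* Set $s_v^{(0)}=\beta\ell\sum_{u>v}P_{vu}$. In each of $R$ rounds, update the nodes $1,\dots,n$ in order, each by $\alpha\ell$. Let $A_v$ be the set of nodes updated since the last update of $v$, where we pretend that one round preceded initialization. We claim that between updates

$$r_v=\beta\ell\sum_{u\in A_v}P_{vu}\qquad\text{for all }v. \tag{3}$$

Whenever (3) holds, $0\le r_v\le\beta\ell\le\tau$ for all $v$, so no node can be pushed. It holds at the start, where $A_v=\{u:u>v\}$, so Init does no push work.

When the turn of $v$ arrives, $A_v=V\setminus\{v\}$. Since $P_{vv}=0$, this gives $r_v=\beta\ell$. The update raises $r_v$ to $\ell>\tau$, and the resulting push empties $r_v$ and adds $\beta\ell P_{wv}$ to every other $r_w$. At the same time $A_v$ becomes empty, and $v$ enters every other $A_w$ as a new element. Thus (3) holds again.

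Each update therefore causes exactly one push, at the updated node, and $W=R\sum_vk_v$. Every entry of $m$ is at most $(\beta+\alpha R)\ell$, and $(I-\beta P)^{-1}$ is nonnegative with row sums $1/\alpha$. Hence

$$U=\frac{k^\top(I-\beta P)^{-1}m}{\tau}\le\frac{(\beta+\alpha R)\ell}{\alpha\tau}\sum_vk_v=\frac\ell\tau\Big(1+\frac\beta{\alpha R}\Big)W .\qquad∎$$
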